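# A Short Proof of the Converse for Learning Lossless Source Coding with Online Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the lower bound of Høst-Madsen, Amirani and Santhanam for learned coding of a binary iid source under the PAC (probably approximately correct) criterion. The bound says that the redundancy is asymptotically at least the capacity of an amplitude-constrained Gaussian channel, even for coders that adapt to the test sequence. The proof fixes one training sequence by averaging and takes a weak limit of the resulting coder. The parameters for which the limit has small redundancy form a set at least as long as the usual confidence interval, and an elementary inequality shows that closing the gaps in this set cannot increase capacity.**

## I. Introduction

Consider a binary iid source with unknown parameter $p=P(X=1)$. A learned coder sees a training sequence $x^m$ and then encodes an independent test sequence $x^l$ with $L(x^l;x^m)$ bits. We assume only that the real numbers $L(\cdot\,;x^m)$ satisfy Kraft's inequality for each $x^m$, so the coder is free to keep learning while it encodes. Its redundancy is

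$$R_l(L,x^m,p)=E_p[L(X^l;x^m)]-lH(p). \tag{1}$$

The PAC criterion asks that training fail to bring the redundancy down to $a$ with probability at most $P_e$:

$$\sup_p P_p\big(R_l(L,X^m,p)>a\big)\le P_e. \tag{2}$$

Let $a(m,l,P_e)$ be the infimum of those $a$ for which some coder satisfies (2).

The average of (1) over the training data is studied in [2], [3] for coders that are frozen after training, and in [1], [4] for coders that adapt. The paper [5] treats frozen coders under (2). The paper [1] removes this restriction, and its main result [1, Theorem 2] bounds $a(m,l,P_e)$ from below in terms of

$$C(A)=\sup_{U:\,|U|\le A} I(U;U+N), \tag{3}$$

the capacity of the Gaussian channel with amplitude constraint $A$. Here and below, $N\sim\mathcal N(0,1)$ is independent of the channel input.

The proof in [1] is the only earlier one we know of. It optimizes over families of confidence sets and applies a minimax theorem. It then finds the limit of a mutual information by inserting a uniform local central limit theorem (CLT) into a truncated sum. Finally, it sketches an exchange argument for the optimality of centered intervals, based on Smith's theorem [6] that the optimal input in (3) is discrete.

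We keep the underlying idea of [1], that a confidence set acts as the input set of a Gaussian channel, but need none of those steps. The simplification is to take the limit of the *coder* first. After that there is only one set to study, and semicontinuity of relative entropy replaces the error estimates.

## II. Online Learning with the PAC Criterion

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $Q=1-\Phi$, and $|G|$ for the Lebesgue measure of a set $G$. Information is measured in bits. Besides Stirling's formula, the CLT and the data processing inequality, we use two textbook facts [7].

* **(F1)** On a compact metric space, every sequence of probability measures has a weakly convergent subsequence. If $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, then $\liminf D(\mu_n\|\nu_n)\ge D(\mu\|\nu)$ (see also [8]).
* **(F2)** For any distribution $\nu$ on the output of a channel $V\to Y$,
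$$E[D(P_{Y|V}\|\nu)]=I(V;Y)+D(P_Y\|\nu)\ge I(V;Y).$$

### A. Converse

**Theorem 1** ([1, Theorem 2]). *Let $0<P_e<1$, and let $l,m\to\infty$ with $l/m\to r\in(0,\infty)$. Then*

$$\liminf a(m,l,P_e)\ge C(A),\qquad A=\sqrt r\,Q^{-1}(P_e/2).$$

*Proof:* Take any real $a>\liminf a(m,l,P_e)$, and pass to a subsequence along which there are coders $L$ satisfying (2). It suffices to show that $a\ge C(A)$.

*Step 1: Fix a training sequence.* Draw $p$ uniformly from $[0,1]$. The number $k$ of ones in $X^m$ is then uniform on $\{0,\dots,m\}$, so the event $B=\{\min(k,m-k)\ge\sqrt m\}$ has probability tending to 1. By (2), $P(R_l>a\mid B)\le P_e/P(B)$. The left side is an average over the training sequences in $B$, so for each $m$ we can fix one of them, $x^m$, with

$$P\big(R_l(L,x^m,p)>a\;\big|\;X^m=x^m\big)\le P_e+o(1). \tag{4}$$

The probability in (4) is over $p$. Change variable from $p$ to $u$ by

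$$p=\check p+su,\qquad \check p=\frac km,\quad \check q=1-\check p,\quad s=\sqrt{\frac{\check p\check q}{l}}.$$

The choice of $B$ gives $l\check p\check q\to\infty$, so $s/\check p$ and $s/\check q$ tend to 0. In particular, each fixed $u$ gives $p\in(0,1)$ for large $m$. The posterior density of $u$ is

$$w_m(u)=s(m+1)\binom mk p^k(1-p)^{m-k},\qquad 0\le p\le1.$$

Stirling's formula gives $w_m(0)\to1/\sqrt{2\pi r}$, and for fixed $u$ a second-order expansion gives

$$\ln\frac{w_m(u)}{w_m(0)}=m\check p\ln\Big(1+\frac{su}{\check p}\Big)+m\check q\ln\Big(1-\frac{su}{\check q}\Big)\to-\frac{u^2}{2r}.$$

Thus $w_m$ converges pointwise to the density $w$ of $\mathcal N(0,r)$.

*Step 2: Take the limit of the coder.* Let $\bar k$ be the number of ones in the test sequence, and put $Y=(\bar k/l-\check p)/s$. Let $\mu_{m,u}$ be the law of $Y$ under the iid distribution $p^l$ with $p=\check p+su$. For fixed $u$, this law has mean $u$ and variance $p(1-p)/(\check p\check q)\to1$. Each test symbol changes $Y$ by at most $1/(ls)\to0$, so the Lindeberg CLT gives $\mu_{m,u}\to\mathcal N(u,1)$ weakly.

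Let $\hat p^l$ be the distribution proportional to $2^{-L(\cdot\,;x^m)}$, and let $\nu_m$ be the law of $Y$ under $\hat p^l$. It does not depend on $u$. By Kraft's inequality and data processing,

$$R_l(L,x^m,\check p+su)\ge D(p^l\|\hat p^l)\ge D(\mu_{m,u}\|\nu_m).$$

Pass to a further subsequence along which $\nu_m$ converges weakly to a probability measure $\nu$ on the compact space $[-\infty,\infty]$. By (F1), for every $u\in\mathbb R$,

$$\liminf R_l(L,x^m,\check p+su)\ge d(u):=D(\mathcal N(u,1)\|\nu). \tag{5}$$

*Step 3: Measure the set where the limit is good.* Let

$$G=\{u\in\mathbb R:d(u)\le a\}.$$

This set is closed by (F1). It is also bounded. Indeed, as $|u|\to\infty$, the interval $[u-1,u+1]$ has constant probability under $\mathcal N(u,1)$ and vanishing probability under $\nu$, so $d(u)\to\infty$ by data processing.

If $u\notin G$, then by (5) the redundancy at $u$ exceeds $a$ for all large $m$. Fatou's lemma and (4) therefore give

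$$\int_{\mathbb R\setminus G}w(u)\,du\le\liminf\int_{\{u:\,R_l(L,x^m,\check p+su)>a\}}w_m(u)\,du\le P_e.$$

So $G$ has $\mathcal N(0,r)$-probability at least $1-P_e$, which is exactly the probability of $[-A,A]$. Since $w$ is positive and decreases with $|u|$, no set of smaller Lebesgue measure has this much probability. Hence $|G|\ge2A$.

Now let $U$ be any input with $|U|\le A$. Lemma 2 below gives an input $V$ with values in $G$ and at least the same mutual information. By (F2),

$$I(U;U+N)\le I(V;V+N)\le E[d(V)]\le a.$$

Taking the supremum over $U$ gives $C(A)\le a$. ■

### B. Optimality of the Interval

The set $G$ comes from an arbitrary coder and need not be an interval. It remains to show that this does not help the coder.

**Lemma 2.** *Let $G\subset\mathbb R$ be compact with $|G|\ge2A>0$. For every random variable $U$ with values in $[-A,A]$ there is a random variable $V$ with values in $G$ such that*

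$$I(U;U+N)\le I(V;V+N).$$

*Proof:* Close the gaps of $G$ with the map

$$\lambda(v)=-A+|G\cap(-\infty,v]|.$$

This map is bounded, nondecreasing and 1-Lipschitz. It is constant on the closure of each component of $\mathbb R\setminus G$, so $\lambda(G)=\lambda(\mathbb R)\supseteq[-A,A]$. Put $V=\min\{v\in G:\lambda(v)=U\}$. This is an increasing, hence measurable, function of $U$, and $U=\lambda(V)$.

Let $f,F$ be the density and distribution function of $U+N$, and let $\tilde f,\tilde F$ be those of $V+N$. We claim that

$$F(y)=\tilde F(z)\quad\Longrightarrow\quad f(y)\ge\tilde f(z). \tag{6}$$

Since $\lambda$ is continuous and bounded, there is a $v_0$ with $y-\lambda(v_0)=z-v_0$. Call this common value $b$. Then

$$y-U=b+\big(\lambda(v_0)-\lambda(V)\big),\qquad z-V=b+(v_0-V).$$

As $\lambda$ is nondecreasing and 1-Lipschitz, $y-U$ lies between $b$ and $z-V$. The function $\psi=\phi+b\Phi$ has derivative $\psi'(t)=(b-t)\phi(t)$, so it decreases as $t$ moves away from $b$ in either direction. Hence $\psi(y-U)\ge\psi(z-V)$. Taking expectations,

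$$f(y)+bF(y)\ge\tilde f(z)+b\tilde F(z),$$

which proves (6).

Both densities are positive and continuous, and both differential entropies are finite because $U$ and $V$ are bounded. Changing variables to quantiles and using (6),

$$h(U+N)=-\int_0^1\log f(F^{-1}(t))\,dt\le-\int_0^1\log\tilde f(\tilde F^{-1}(t))\,dt=h(V+N).$$

Subtracting $h(N)$ from both sides gives the lemma. ■

The entropy inequality just proved is known. The comparison (6) is a Gaussian case of the theorem of Lewis and Thompson [9] that adding log-concave noise preserves the dispersive order. Aishwarya and Li [10, Theorem 1.7 and Corollary 1.8] prove the entropy inequality for all contractions of $\mathbb R^n$ and note its consequence for capacity. The direct argument with $\psi$ makes the present proof independent of both results.

The gap-closing map is a standard device in potential theory; see, e.g., the proof of [11, Theorem 2]. Averaging over a prior and passing to the limit of a procedure in a local Gaussian model, as in Steps 1 and 2, are classical methods of Le Cam's asymptotic theory [12].

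## III. Conclusion

The converse of [1] follows from one averaging step, one weak limit and one inequality between densities. The proof covers every $P_e\in(0,1)$ and every ratio $r\in(0,\infty)$. It allows the coder to depend on the whole training sequence, so no reduction to a sufficient statistic is needed.

Condition (2) was used only to obtain (4). The same bound therefore holds under the weaker requirement that the failure probability, *averaged* over a uniform $p$, be at most $P_e+o(1)$.
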